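# Sparse Zeros of Nearly Isometric Operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how hard it is to find a $k$-sparse zero of a non-linear operator on $\mathbb R^n$ that is nearly isometric on $K$-sparse vectors. If its increments are within $\alpha$ of an unknown isometry, the number of evaluations needed is $\max(1,\alpha^2n/K)^{\alpha^2k}$, up to a constant factor in $\alpha$ and a polynomial factor in $n$. A greedy algorithm attains this bound. Under the non-linear *Restricted Isometry Property* with constant $\delta$, and for $n\ge (kK)^2$, the complexity is $n^{\Theta(1+\delta^2k)}$, with or without derivatives. Unlike the linear case, polynomial time then requires $\delta=O(k^{-1/2})$, and at any larger power of $k$ the problem is NP-hard under randomized reductions. When the support is known, we find a sharp transition at $\delta=7.10\ldots/\ln^2k$ and the exact exponent above it.

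**Keywords:** Non-linear compressed sensing; greedy algorithm; restricted isometry; zero-finding; query complexity; stability of isometries.

## 1 Introduction

### 1.1 Motivations

For linear measurements, a small restricted isometry constant gives two things. Sparse vectors are stably determined by their measurements, and they can be computed in polynomial time, for instance by CoSaMP (Needell and Tropp, 2009). The Restricted Isometry Property (RIP) only says that distances between sparse vectors are almost preserved. It therefore makes sense for non-linear maps, and the first conclusion survives. The issue is whether the second one does.

Dupé and Anthoine (2017) showed that greedy methods find sparse zeros of operators whose increments are close to a diagonal operator. Their versions of Subspace Pursuit and CoSaMP need not know that operator, although they call an exact solver on small supports. They close by proposing to replace the diagonal operator with an isometry, in connection with Hyers–Ulam stability. This leads to three questions. 1) How close to an unknown isometry must the increments be for an efficient algorithm to exist? 2) What happens if only the RIP is assumed? 3) When can the equation be solved efficiently on a known support?

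### 1.2 State-of-the-art

Blumensath (2013) suggested that the bi-Lipschitz property, rather than linearity, might be what compressed sensing needs. His theorem uses a known linearization with a small linearization error. The results of Bahmani et al. (2013) and the recent framework of Chen and Maleki (2026) likewise need a computable gradient that approximates the direction to the solution.

Ehler et al. (2014) work from a restricted bi-Lipschitz condition, but they assume geometrically decaying coefficients and global optimization on each support. Sun and Tang (2015) analyze non-convex programs under related conditions. Keriven and Gribonval (2018) prove that the non-linear lower RIP characterizes the existence of a stable decoder, and they name efficient decoding as an outstanding question. We know of no earlier polynomial-time guarantee, or matching lower bound, based on the non-linear RIP alone.

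Several of our tools have earlier sources.

- The link between near-isometries, bounded mean oscillation and logarithmic spirals goes back to John (1961). It underlies the logarithmic loss in the stability of isometries (Matoušková, 2002; Kalton, 2003).
- Spirals with distortion $1+O(1/\log^2)$ appear in Mahabadi et al. (2018).
- Hiding a random set from an oracle is a standard method for set functions (Horel and Singer, 2016; Feige et al., 2017).
- We use the spherical gradient estimate of Flaxman et al. (2005), and the codes of Parvaresh and Vardy (2005) as analyzed by Guruswami et al. (2009).

In this paper we address all three questions. For the first two, the boundary of tractability lies at $\sqrt{1/k+K/n}$ up to logarithmic factors, where $K$ is the order of the property. We also determine the complexity beyond it. For the third, we obtain the exact threshold, including its constant.

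### 1.3 Problem Formulation

We use the following notation.

- $\mathcal H$ is a real Hilbert space and $\mathbf T:\mathbb R^n\to\mathcal H$ is an operator.
- $\operatorname{supp}(x,y)=\operatorname{supp}(x)\cup\operatorname{supp}(y)$, and $\mathbb R^{\mathcal R}$ is the space of vectors supported in $\mathcal R$.
- $x_{|\mathcal R}$ is the projection of $x$ on $\mathbb R^{\mathcal R}$, and $x_{|k}$ keeps $k$ entries of largest modulus.
- $c$ and $C$ are positive absolute constants that may change from line to line.

We study the problem

$$\text{Find }x\in\mathbb R^n\text{ s.t. }\mathbf T(x)=0\text{ and }\|x\|_0\le k.\tag{P}$$

Recovery from non-linear measurements $y=\Phi(x^\star)$ is the case $\mathbf T=\Phi-y$.

Algorithms may be randomized, and may evaluate $\mathbf T$ adaptively at any points, sparse or not. Their *cost* counts evaluations, inner products in $\mathcal H$ and elementary operations on real numbers. Our query lower bounds count evaluations only. A *local oracle* is a stronger form of evaluation that returns the germ of $\mathbf T$ at the point, and hence every derivative that exists there.

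### 1.4 Paper Organization

Section 2 describes the algorithm and Section 3 the criteria. The results are stated in Section 4. Section 5 proves the error bound, and Section 6 builds the hard examples. The threshold on a known support is proved in Appendices A and B.

## 2 A Greedy Algorithm Driven by Probes

### 2.1 Algorithm

When the isometry is unknown, the entries of $\mathbf T(x)$ no longer point to useful coordinates. We instead estimate $z=x^\star-x$ on random blocks of coordinates, by a routine called a *probe*. The errors of the probes would add up if all of them were used. We therefore accept a probe only when it clearly contradicts the current estimate $d$ of $z$.

**Algorithm 1** Probing Pursuit

> **Require:** $\mathbf T,k,b,\varepsilon,M,N$. **Initialization:** $x\leftarrow0$.
>
> **Repeat** $N$ times, stopping early if $\mathbf T(x)=0$:
>
> 1. Set $r\leftarrow\|\mathbf T(x)\|$ and $d\leftarrow0$.
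> 2. Draw a uniformly random set $\mathcal R$ of $b$ indices, and set $v\leftarrow\mathrm{Probe}(x,\mathcal R)\in\mathbb R^{\mathcal R}$.
> 3. If $\|v-d_{|\mathcal R}\|\ge3\varepsilon r$, accept the block: $d\leftarrow d-d_{|\mathcal R}+v$. Otherwise reject it.
> 4. Return to Step 2, unless $M$ consecutive blocks were rejected or $\lceil\varepsilon^{-2}\rceil$ blocks were accepted.
> 5. Set $x'\leftarrow(x+d)_{|k}$. If $\|\mathbf T(x')\|<r$, set $x\leftarrow x'$.
>
> **Output:** $x$.

The vector $d$ may be dense, but $\mathbf T$ is never evaluated there. No exact solver is called.

### 2.2 Two probes

For a unit vector $\theta\in\mathbb R^{\mathcal R}$, set

$$y_\theta=-\tfrac1r\langle\mathbf T(x+r\theta)-\mathbf T(x),\mathbf T(x)\rangle .$$

The *averaging probe* returns the mean of $b\,y_\theta\,\theta$ over $L$ independent uniform unit vectors $\theta\in\mathbb R^{\mathcal R}$.

The *net probe* uses a $\frac12$-net of the unit sphere of $\mathbb R^{\mathcal R}$ with at most $C^b$ points, for example normalized lattice points. By linear programming, it returns a vector $v$ with $|\langle v,\theta\rangle-y_\theta|\le\varepsilon r/4$ on the net, or $0$ if it finds none.

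## 3 The Restricted Rigidity Property

### 3.1 Two criteria

The first criterion is the extension proposed by Dupé and Anthoine.

**Definition 1** (Restricted Rigidity Property, RRP). *$\mathbf T$ has the RRP of order $K$ with constant $\alpha$ if, for each set $\mathcal S$ of at most $K$ indices, there is a linear isometry $\mathbf U_{\mathcal S}:\mathbb R^{\mathcal S}\to\mathcal H$ such that*

$$\|\mathbf T(x)-\mathbf T(y)-\mathbf U_{\mathcal S}(x-y)\|\le\alpha\|x-y\|\qquad(x,y\in\mathbb R^{\mathcal S}).$$

**Definition 2** (Non-linear RIP). *$\mathbf T$ has the RIP of order $K$ with constant $\delta$ if, whenever $\operatorname{card}(\operatorname{supp}(x,y))\le K$,*

$$(1-\delta)\|x-y\|^2\le\|\mathbf T(x)-\mathbf T(y)\|^2\le(1+\delta)\|x-y\|^2.\tag{1}$$

### 3.2 Links with other criteria

The RRP with $\alpha\le1$ implies the RIP with $\delta=3\alpha$. For a linear map, the RIP with $\delta<1$ implies the RRP with $\alpha=\delta$, by polar decomposition. The RRP also covers small Lipschitz perturbations of such maps, and the Restricted Diagonal Property with diagonal entries $\pm1$.

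**Remark 3.** If $\mathbf T$ has the RRP and its Jacobian at $0$ exists and is given, that Jacobian is within $\alpha$ of every $\mathbf U_{\mathcal S}$. One is then back to a known linearization. This is why our lower bound for the RRP concerns values only, while the one for the RIP allows a local oracle.

## 4 Theoretical Guarantees

Except in Section 4.3 and the appendices, we assume $4k\le K\le n$. Define

$$\Lambda(a)=\max(1,an/K)^{ak}.$$

### 4.1 Error bound

**Theorem 4.** *Let $\frac1{80\sqrt k}\le\varepsilon\le\frac1{80}$ and $0<\eta<\frac12$. Assume that $\mathbf T$ satisfies one of the following at order $K$:*

1. *the RRP with $\alpha\le c\varepsilon$;*
2. *the RIP with $\delta\ln^2K\le c\varepsilon$;*
3. *the RIP with $\delta\le c\varepsilon$.*

*Let $x^\star$ be any $k$-sparse vector. With the parameters of Section 5.3, and with probability at least $1-N\eta$, the $N$-th iterate of Algorithm 1 satisfies*

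$$\|x^N-x^\star\|\le2^{1-N}\|x^\star\|+\frac{21}{\varepsilon}\|\mathbf T(x^\star)\|.$$

*One iteration costs at most $n^C\Lambda(C\varepsilon^2)\ln^2(1/\eta)$ in cases 1 and 2, and at most $n^{C(1+\varepsilon^2k)}\ln(1/\eta)$ in case 3.*

### 4.2 The complexity of Problem (P)

Let $Q_{\rm RRP}$ be the least number of evaluations with which an algorithm can do the following. For every $\mathbf T$ that has the RRP of order $K$ with constant $\alpha$ and a $k$-sparse zero $x^\star$, it returns with probability at least $2/3$ a $k$-sparse $\hat x$ such that

$$\|\hat x-x^\star\|\le\tfrac12\|x^\star\|.\tag{2}$$

Define $Q_{\rm RIP}$ in the same way, with constant $\delta$.

**Theorem 5.** *For $0<\alpha,\delta\le c$,*

$$\tfrac13\Lambda(c\alpha^2)\le Q_{\rm RRP}\le n^C\Lambda(C\alpha^2),\qquad
\tfrac13\Lambda(c\delta^2)\le Q_{\rm RIP}\le n^{C(1+\delta^2k)}.$$

*If $\delta\ln^2K\le c$, then also $Q_{\rm RIP}\le n^C\Lambda(C\delta^2\ln^4K)$. If $n\ge(kK)^2$, then*

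$$\tfrac13\,n^{c(1+\delta^2k)}\le Q_{\rm RIP}\le n^{C(1+\delta^2k)}.$$

*The lower bounds on $Q_{\rm RIP}$ remain true with a local oracle.*

The RRP thus gives polynomial cost when $\alpha^2\le c(1/k+K/n)$. It does not when $\alpha^2\ge CK/n$ and $\alpha^2k/\ln n\to\infty$. For any fixed $\delta>0$ and $n\ge(kK)^2$, the complexity is $n^{\Theta(k)}$, as for a search through all supports.

The difficulty remains when the operator is given explicitly.

**Theorem 6.** *Fix $0<\zeta<\frac12$ and an integer $D\ge2$. Consider inputs made of $n$ and $k$ in unary and a program that evaluates $\mathbf T$ exactly at rational points in polynomial time. Assume that $\mathbf T$ has a $k$-sparse zero $x^\star\in\{0,1\}^n$ and the RRP of order $k^D$ with $\alpha=k^{-1/2+\zeta}$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm finds a $k$-sparse $\hat x$ satisfying (2) on all these inputs.*

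### 4.3 Solving on a known support

A known support corresponds to $k=K=n$. Let $s=1.1996\ldots$ be the positive root of $s\tanh s=1$, and set

$$\delta_n=\frac{\pi^2s^2}{2\ln^2n}=\frac{7.10\ldots}{\ln^2n}.$$

**Theorem 7.** *Let $k=K=n$ and $\delta=\lambda^2\delta_n$, with $\lambda>0$ fixed. As $n\to\infty$,*

$$Q_{\rm RIP}=O_\lambda(n)\quad\text{if }\lambda<1,\qquad
Q_{\rm RIP}=\exp\!\big(n^{1-1/\lambda+o(1)}\big)\quad\text{if }\lambda>1.$$

*The upper bounds come from a linearly convergent iteration with polynomial cost per evaluation. The lower bound holds with $\mathcal H=\mathbb R^{n+1}$ and a local oracle.*

## 5 Proof of the Error Bound

We first show that $\mathbf T$ nearly preserves angles, even between segments of very different lengths. We then bound the error of each step and combine the bounds.

### 5.1 Two Lemmas on Chords

In this subsection, all points lie in a subspace on which (1) holds with $\delta\le1$. For a unit vector $h$ and $a>0$, define the *chord*

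$$\Delta(p,h,a)=\frac{\mathbf T(p+ah)-\mathbf T(p-ah)}{2a}.$$

Two chords $\Delta(p,h,a)$ and $\Delta(q,u,a')$ are *comparable* if $\frac13\le a/a'\le3$ and $\|p-q\|\le3\max(a,a')$.

**Lemma 8.** *Comparable chords $\Delta,\Delta'$ with directions $h,u$ satisfy $|\langle\Delta,\Delta'\rangle-\langle h,u\rangle|\le C\delta$. If $h=u$, then $\|\Delta-\Delta'\|\le C\sqrt\delta$.*

*Proof.* In a Hilbert space,

$$2\langle A-B,A'-B'\rangle=\|A-B'\|^2+\|B-A'\|^2-\|A-A'\|^2-\|B-B'\|^2 .$$

Apply this to the four endpoints and to their images. By (1),

$$|\langle\Delta,\Delta'\rangle-\langle h,u\rangle|\le\delta\,\frac{\|p-q\|^2+a^2+a'^2}{2aa'}\le C\delta .$$

The second claim follows by expanding the square. □

Summing the second estimate over scales would give an error of order $\sqrt\delta$. The next lemma keeps it of order $\delta$, which is what matches the lower bound.

**Lemma 9.** *If $\Delta(p,h,r)$ is comparable to a chord $\Delta'$ with direction $u$, then for $0<a\le r$,*

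$$|\langle\Delta(p,h,a),\Delta'\rangle-\langle h,u\rangle|\le C\delta\,(1+\ln(r/a))^2 .$$

*Proof.* Let $J=\lceil\log_2(r/a)\rceil$ and $a_j=\min(2^ja,r)$. Put $H_j=\Delta(p,h,a_j)$ and $V_j=\Delta(p,u,a_j)$. Lemma 8 gives $\|H_j-H_{j+1}\|\le C\sqrt\delta$ and, by summation, $\|\Delta'-V_j\|\le C(J+1)\sqrt\delta$. For $j<J$, write

$$\langle H_j-H_{j+1},\Delta'\rangle=\langle H_j-H_{j+1},V_j\rangle+\langle H_j-H_{j+1},\Delta'-V_j\rangle .$$

The first term is $O(\delta)$, because $H_j$ and $H_{j+1}$ are both comparable to $V_j$. The second is $O((J+1)\delta)$. Sum over $j$ and use $\langle H_J,\Delta'\rangle=\langle h,u\rangle+O(\delta)$. □

### 5.2 Error Bounds for the Main Steps

We now assume the hypotheses of Theorem 4. Let $x$ be $k$-sparse, and write

$$z=x^\star-x,\qquad\rho=\|z\|,\qquad r=\|\mathbf T(x)\|,\qquad\sigma=\|\mathbf T(x^\star)\|.$$

For $c$ small, $\mathbf T$ multiplies the distances in (1) by a factor in $[0.99,1.01]$.

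**Lemma 10** (Accuracy of the probes). *Assume $r>0$, $\sigma\le\varepsilon r/20$ and $b\le K-2k$. In cases 1 and 2, the averaging probe with $L\ge Cb^3\varepsilon^{-2}\ln(2b/\eta')$ satisfies*

$$\|v-z_{|\mathcal R}\|\le\varepsilon r\tag{3}$$

*with probability at least $1-\eta'$. In case 3, the net probe satisfies (3).*

*Proof.* All points used below are supported in $\operatorname{supp}(x,x^\star)\cup\mathcal R$, which has at most $K$ elements. We have $0.9r\le\rho\le1.1r$. Let $u=z/\rho$ and $\Delta^\star=\Delta(x+z/2,u,\rho/2)$, so that

$$-\mathbf T(x)=\rho\Delta^\star-\mathbf T(x^\star).\tag{4}$$

**Net probe.** We have $y_\theta=\langle\Delta(x+r\theta/2,\theta,r/2),-\mathbf T(x)\rangle$, and this chord is comparable to $\Delta^\star$. By Lemma 8 and (4),

$$|y_\theta-\langle\theta,z\rangle|\le C\delta\rho+1.01\sigma\le\varepsilon r/8 .$$

So $z_{|\mathcal R}$ is feasible with a margin. Every feasible $v$ has $|\langle v-z_{|\mathcal R},\theta\rangle|\le\varepsilon r/2$ on the net, which gives (3).

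**Averaging probe.** Let $\bar v=\mathbb E[b\,y_\theta\theta]$. Fix a unit vector $h\in\mathbb R^{\mathcal R}$ and put $t=\langle\theta,h\rangle$, so that $\mathbb E[bt^2]=1$. Pairing $\theta$ with its reflection $\theta-2th$ gives

$$\langle\bar v,h\rangle=\mathbb E\big[bt^2\,\langle\Delta_\theta,-\mathbf T(x)\rangle\big],\qquad\Delta_\theta=\Delta\big(x+r(\theta-th),h,r|t|\big).$$

In case 1, Definition 1 gives $|\langle\Delta_\theta,\Delta^\star\rangle-\langle h,u\rangle|\le3\alpha$. In case 2, Lemma 9 bounds this quantity by $C\delta(1+\ln(1/|t|))^2$. Splitting at $|t|=1/b$ shows that

$$\mathbb E\big[bt^2(1+\ln(1/|t|))^2\big]\le C\ln^2K .$$

In both cases, (4) yields $|\langle\bar v-z,h\rangle|\le Cc\varepsilon\rho+1.01\sigma\le\varepsilon r/2$. Hence $\|\bar v-z_{|\mathcal R}\|\le\varepsilon r/2$. Each sample has norm at most $2br$. Hoeffding's inequality, applied to each coordinate, gives $\|v-\bar v\|\le\varepsilon r/2$ with the stated probability. □

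**Lemma 11** (Hitting a support). *Let $1\le m\le\min(k,b)$. Let $P$ be the probability that a random set of $b$ indices contains at least $m$ elements of a fixed set of size $2k$. Then*

$$P\ge\tfrac13\min\Big(1,\frac{bk}{2enm}\Big)^m.$$

*Proof.* The size of the intersection has mean $\mu=2kb/n$ and variance at most $\mu$. If $bk\ge nm$, then $\mu\ge2m\ge2$, and Cantelli's inequality gives $1-P\le1/(1+\mu/4)\le2/3$.

Otherwise, let $b'=\lceil nm/k\rceil\le n$, and draw the set inside a random set of size $b'$. By the first case, the larger set contains $m$ of the fixed elements with probability at least $1/3$. These $m$ elements are all kept with probability $\prod_{i<m}\frac{b-i}{b'-i}\ge(b/(eb'))^m$. Finally, $b'\le2nm/k$. □

### 5.3 Proof of Theorem 4

**Parameters.** Let $m=\lceil6400\varepsilon^2k\rceil$, so that $m\le k$ and $m\le12800\varepsilon^2k$.

- In cases 1 and 2, use the averaging probe with $b=K-2k\ge K/2$. Lemma 11 gives $1/P\le3\Lambda(C\varepsilon^2)$.
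- In case 3, use the net probe with $b=m$. Then $1/P\le n^m$.

Set $M=\lceil\frac{4k}P\ln\frac4{\varepsilon^2\eta}\rceil$ and $\eta'=\varepsilon^2\eta/(4M)$, and take $L$ as in Lemma 10. An iteration makes at most $2M\varepsilon^{-2}$ probes. Since $\varepsilon^{-2}\le6400k$, the cost bounds follow.

Consider an iteration with $r>0$ and $r\ge20\sigma/\varepsilon$. With probability at least $1-\eta/2$, all its probes satisfy (3).

**Accepted blocks (Step 3).** Under (3), an accepted block has $\|(z-d)_{|\mathcal R}\|\ge2\varepsilon r$ before the update, and $\|(z-d)_{|\mathcal R}\|\le\varepsilon r$ after it. So $\|z-d\|^2$ drops by at least $3\varepsilon^2r^2$. It starts at $\rho^2<3r^2$, so fewer than $\varepsilon^{-2}$ blocks are accepted. The loop therefore ends with $M$ consecutive rejections.

**Stopping (Step 4).** Call $d$ *bad* if some set $\mathcal Q$ of size $2k$ has $\|(z-d)_{|\mathcal Q}\|>r/10$. For such $d$ and $\mathcal Q$, consider the ratio

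$$\frac{\|(z-d)_{|\mathcal R\cap\mathcal Q}\|^2}{\|(z-d)_{|\mathcal Q}\|^2}\in[0,1].$$

Given $\operatorname{card}(\mathcal R\cap\mathcal Q)\ge m$, its mean is at least $m/(2k)$, by symmetry. So it is at least $m/(4k)\ge1600\varepsilon^2$ with conditional probability at least $1/(4k)$.

A fresh block thus has $\|(z-d)_{|\mathcal R}\|\ge4\varepsilon r$ with probability at least $P/(4k)$. Under (3), such a block is accepted. At most $2\varepsilon^{-2}$ values of $d$ are tested. Hence the probability that some bad value is followed by $M$ draws containing no such block is at most $\eta/2$. Altogether, the final $d$ is not bad with probability at least $1-\eta$.

**Thresholding (Step 5).** Let $\mathcal Q=\operatorname{supp}(x',x^\star)$. Since $x'$ is a best $k$-sparse approximation of $(x+d)_{|\mathcal Q}$,

$$\|x'-x^\star\|\le2\|(x+d-x^\star)_{|\mathcal Q}\|\le r/5 .$$

Therefore $\|\mathbf T(x')\|\le1.01r/5+\sigma\le r/2$.

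**Recursion.** The residual never increases. So, with probability at least $1-N\eta$,

$$\|\mathbf T(x^N)\|\le\max\big(2^{-N}\|\mathbf T(0)\|,\,20\sigma/\varepsilon\big).$$

We conclude using $\|\mathbf T(0)\|\le1.01\|x^\star\|+\sigma$ and $0.99\|x^N-x^\star\|\le\|\mathbf T(x^N)\|+\sigma$. □

The upper bounds of Theorem 5 follow by taking $N=2$, $\eta=1/6$ and the smallest admissible $\varepsilon$. Note that $\Lambda(C\varepsilon^2)$ is polynomial in $n$ when $\varepsilon=1/(80\sqrt k)$.

## 6 Hard Examples

In this section $\mathcal H=\mathbb R^{n+1}$, and $w$ is its last basis vector. Given a unit vector $u\in\mathbb R^n$, we write $x=x_\perp+t(x)u$ with $t(x)=\langle x,u\rangle$.

### 6.1 Trimmed means: the lower bound for the RRP

Let $0<\alpha\le1$ and $m=\lfloor\alpha^2k/6\rfloor$. For a set $\mathcal S$ of $k$ indices, let $u=\mathbf 1_{\mathcal S}/\sqrt k$. Let $\psi(x)$ be $\sqrt k$ times the mean of the entries $(x_i)_{i\in\mathcal S}$ that remain after deleting the $m$ largest and the $m$ smallest.

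**Lemma 12.** *We have $\psi(u)=1$, and $\psi(x)=0$ whenever $\operatorname{card}(\operatorname{supp}(x)\cap\mathcal S)\le m$. The function $\psi-t$ is $(\alpha/\sqrt2)$-Lipschitz.*

*Proof.* The first two claims are immediate. In terms of the sorted entries, $\psi-t=k^{-1/2}\sum_j\gamma_jx_{(j)}$. Here $\gamma_j=-1$ at the $2m$ extreme positions and $\gamma_j=2m/(k-2m)$ elsewhere. Sorting is $1$-Lipschitz for the Euclidean norm, and $k^{-1}\sum_j\gamma_j^2=2m/(k-2m)\le\alpha^2/2$. □

Define

$$\mathbf T_{\mathcal S}(x)=x+\psi(x)(w-u)-w.\tag{5}$$

Then $\mathbf T_{\mathcal S}(u)=0$. The map $\mathbf Ux=x_\perp+t(x)w$ is a linear isometry, and $\mathbf T_{\mathcal S}-\mathbf U=(\psi-t)(w-u)-w$ is $\alpha$-Lipschitz.

Let $\Pi$ be soft thresholding at the $(K+1)$-th largest modulus, or the identity if $K=n$. It is continuous, it fixes $K$-sparse vectors, and its values are $K$-sparse. So $\mathbf T_{\mathcal S}\circ\Pi$ has the RRP of order $K$ with constant $\alpha$, and it vanishes at $x^\star=u$.

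Draw $\mathcal S$ uniformly. Call $x$ *revealing* if $\operatorname{supp}(\Pi x)$ contains more than $m$ elements of $\mathcal S$. A fixed point is revealing with probability at most

$$P_0=\min\Big(1,\binom K{m+1}(k/n)^{m+1}\Big).$$

Since $m+1>\alpha^2k/6$ and $6e<17$, we have $P_0\le(17K/(\alpha^2n))^{m+1}$. Therefore

$$P_0\le1/\Lambda(\alpha^2/17),\qquad\text{and}\qquad P_0\le n^{-(m+1)/2}\ \text{ if }n\ge(kK)^2.\tag{6}$$

Fix the random seed of an algorithm that makes $q$ evaluations. Run it on the operator $x\mapsto\Pi x-w$, which does not depend on $\mathcal S$. Suppose that neither its queries nor its output are revealing. By Lemma 12, it then runs identically on $\mathbf T_{\mathcal S}\circ\Pi$. Its output misses at least $k-m$ entries of $u$, so it violates (2).

The success probability is thus at most $(q+1)P_0$. As $q\ge1$ is clearly necessary, we get $q\ge1/(3P_0)$. With (6), this proves the lower bound on $Q_{\rm RRP}$.

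### 6.2 Spirals: the lower bound for the RIP

To defeat a local oracle, we turn from $u$ to $w$ gradually. The constant $s$ of Section 4.3 enters here.

**Lemma 13.** *If $X$ is uniform on an interval, then $\operatorname{Var}(\ln|X|)\le s^2$. Equality holds for $[-e^{-2s},1]$.*

*Proof.* By scaling, symmetry and continuity, it suffices to consider $[\pm e^{-2a},1]$ with $a>0$. On $[e^{-2a},1]$, the variable $-\ln X$ is a truncated exponential, with variance $1-a^2/\sinh^2a\le1$.

On $[-e^{-2a},1]$, the variable $-\ln|X|$ is a standard exponential plus $2a$ times an independent Bernoulli variable of parameter $1/(1+e^{2a})$. Its variance is $1+a^2/\cosh^2a$. This is largest when $a\tanh a=1$, where it equals $s^2$. □

For $0<\omega\le\frac14$, put $B=e^{2+\pi/(2\omega)}$ and

$$\Gamma(t)=\int_0^te^{i\vartheta(\xi)}\,d\xi,\qquad\vartheta(\xi)=\omega\min\big(\max(\ln|\xi|,0),\ln B\big).$$

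**Lemma 14.** *We have $\Gamma(t)=t$ for $|t|\le1$, and for all $t,t'$,*

$$(1-\omega^2s^2)|t-t'|^2\le|\Gamma(t)-\Gamma(t')|^2\le|t-t'|^2,\qquad|\Gamma(t)-t\Gamma'(t)|\le\omega B .$$

*Moreover, $\Gamma(t_\star)$ is purely imaginary for some $t_\star\in[1,B]$.*

*Proof.* Let $X$ be uniform between $t$ and $t'$. Since $e^{i\vartheta(X)}$ is an $\omega$-Lipschitz function of $\ln|X|$, Lemma 13 gives

$$1\ge|\mathbb Ee^{i\vartheta(X)}|^2=1-\operatorname{Var}\big(e^{i\vartheta(X)}\big)\ge1-\omega^2s^2 .$$

The derivative of $\Gamma(t)-t\Gamma'(t)$ has modulus $\omega$ for $1<|t|<B$, and it vanishes for $|t|<1$ and $|t|>B$. Finally, $\Gamma(B)=(B^{1+i\omega}+i\omega)/(1+i\omega)$, so

$$(1+\omega^2)\operatorname{Re}\Gamma(B)=B(\omega\cos2\omega-\sin2\omega)+\omega^2<0 .$$

Since $\operatorname{Re}\Gamma(1)=1$, the point $t_\star$ exists. □

Identify $\mathbb C$ with $\operatorname{span}(u,w)$ by $1\mapsto u$ and $i\mapsto w$. Then $\Gamma(t_\star)$ is a multiple of $w$ that does not depend on $u$. Take $\alpha=\delta/5$, and choose $\omega$ with $\omega^2s^2\le\alpha/2$. Define

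$$\mathbf G(x)=x_\perp+\frac{\Gamma(t_\star t(x))-\Gamma(t_\star)}{t_\star},\qquad
\widetilde{\mathbf T}_{\mathcal S}(x)=\mathbf G\big(x+(\psi-t)(x)\,u\big)-(\psi-t)(x)\,u .$$

By Lemmas 12 and 14, $\widetilde{\mathbf T}_{\mathcal S}$ multiplies distances by a factor in $[1-2\alpha,1+2\alpha]$. So $\widetilde{\mathbf T}_{\mathcal S}\circ\Pi$ has the RIP of order $K$ with constant $\delta$, and it vanishes at $u$.

On the open set $\{|\psi|<1/t_\star\}$, we have $\widetilde{\mathbf T}_{\mathcal S}(x)=x-\Gamma(t_\star)/t_\star$. Since $\Pi$ is continuous, the germ of $\widetilde{\mathbf T}_{\mathcal S}\circ\Pi$ at any non-revealing point is that of $\Pi-\Gamma(t_\star)/t_\star$, which does not depend on $\mathcal S$. The argument of Section 6.1 now applies to a local oracle. Together with (6), this completes the proof of Theorem 5. □

**Remark 15.** These examples can be compressed. Each increment that appears in Definitions 1 and 2 has at most $K+k+1$ non-zero entries. Compose with a fixed matrix that has the RIP of that order with constant $\alpha$. Such a matrix exists with $O(\alpha^{-2}K\ln(en/K))$ rows (Baraniuk et al., 2008), and it changes $\alpha$ and $\delta$ by constant factors only. So the lower bounds hold with the usual number of measurements. When this number is at most $n$, they hold for operators from $\mathbb R^n$ to itself.

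### 6.3 Explicit operators: proof of Theorem 6

By Valiant and Vazirani (1986), $\mathrm{NP}=\mathrm{RP}$ if formulas with exactly one satisfying assignment can be solved in randomized polynomial time. Take such a formula, in $d$ variables.

Fix an integer $\ell>D/\zeta$. Put $K=k^D$, $h=\lceil(K+1)^{1/\ell}\rceil\le3k^\zeta$ and $m=\lfloor k^{2\zeta}/6\rfloor$. Choose $k$ to be a power of $4$, polynomial in $d$, such that $dh\ell\le m$.

**Encoding.** Choose an irreducible $E\in\mathbb F_k[Y]$ of degree $d$. View an assignment as the coefficient list of a polynomial $f$ of degree less than $d$. Put $f_j=f^{h^j}\bmod E$, and

$$\mathcal S_f=\{(y,f_0(y),\dots,f_{\ell-1}(y)):y\in\mathbb F_k\}.$$

This is a set of $k$ indices among $n=k^{\ell+1}$.

**Decoding.** We follow Guruswami et al. (2009). Let $\mathcal R$ be a set of at most $K<h^\ell$ indices. Linear algebra gives a non-zero polynomial $G$ in $\ell$ variables, of degree less than $h$ in each, that vanishes on the last $\ell$ coordinates of every point of $\mathcal R$.

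Suppose $\operatorname{card}(\mathcal R\cap\mathcal S_f)>m$. Then $G(f_0(Y),\dots,f_{\ell-1}(Y))$ has degree at most $m$ and more than $m$ roots, so it is zero. Reducing modulo $E$, we see that $f$ is a root of

$$G(Z,Z^h,\dots,Z^{h^{\ell-1}})$$

in the field $\mathbb F_k[Y]/(E)$. This polynomial is non-zero and has degree less than $h^\ell$. In characteristic two, its roots can be listed in deterministic polynomial time (Berlekamp, 1970).

**The operator.** Given $x$, the program decodes $\operatorname{supp}(\Pi x)$. If some root $f$ is a satisfying assignment, it returns $\sqrt k\,\mathbf T_{\mathcal S_f}(\Pi x/\sqrt k)$, with $\mathbf T_{\mathcal S_f}$ as in (5). Otherwise it returns $\Pi x-\sqrt k\,w$.

If the satisfying assignment $f$ is not listed, then $x$ is not revealing for $\mathcal S_f$, and the two expressions coincide. So the program always computes the first expression. This operator has the required RRP, and it vanishes at $x^\star=\mathbf 1_{\mathcal S_f}$.

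The support of any $k$-sparse $\hat x$ satisfying (2) contains at least $3k/4>m$ elements of $\mathcal S_f$. Decoding it gives $f$. □

## 7 Conclusion

The extension from diagonal operators to isometries holds, but only with a constant of order $\sqrt{1/k+K/n}$, up to logarithmic factors. Beyond that value, Probing Pursuit is optimal up to constants in $\alpha$ and polynomial factors. In particular, the RIP with a small fixed constant does not make non-linear compressed sensing tractable, even with derivatives or an explicit operator.

Two points remain open. Under the RIP alone, our bounds match for $n\ge(kK)^2$ and for $k=K=n$, but in between they can differ by a factor $\ln^2K$ in $\delta$. We have also not determined the best factor in front of $\|\mathbf T(x^\star)\|$ in Theorem 4.

## A The Maximal Rotation of Chords

The next lemma shows that, as $\delta\to0$, no curve turns faster across scales than the spiral of Lemma 14.

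**Lemma 16.** *Assume that (1) holds on the line $p+\mathbb Ru$ with $0<\delta\le c$. For $0<a\le A$, the angle between $\Delta(p,u,a)$ and $\Delta(p,u,A)$ is at most*

$$(1+C\delta^{1/4})\frac{\sqrt{2\delta}}s\ln\frac Aa+C\sqrt\delta .$$

*Proof.* Let $g$ be the derivative of the Lipschitz curve $t\mapsto\mathbf T(p+tu)$. We have $\|g\|^2\le1+\delta$ almost everywhere, and the mean of $g$ on any interval has squared norm at least $1-\delta$. So $g$ has variance at most $2\delta$ on every interval. For a unit vector $v\in\mathcal H$, the same holds for the even function $F(t)=\frac12\langle g(t)+g(-t),v\rangle$.

Put $G(y)=F(e^y)$, $y_0=\ln a$ and $y_1=\ln A$. The mean of $F$ on $[0,e^{y_j}]$ is $\gamma_j=\langle\Delta(p,u,e^{y_j}),v\rangle$. The variance bound on that interval reads

$$\int_{-\infty}^0|G(y_j+t)-\gamma_j|^2e^t\,dt\le2\delta.\tag{7}$$

Let $X$ be uniform on $[-e^{-2s},1]$ and let $Y=\ln|X|$, so that $\operatorname{Var}Y=s^2$. Since $G(y+Y)=F(e^yX)$, the Cauchy–Schwarz inequality gives

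$$\operatorname{Cov}(G(y+Y),Y)\le s\sqrt{2\delta}\qquad\text{for all }y .$$

Integrate this over $[y_0,y_1]$, and use the identity

$$\int_{y_0}^{y_1}G(y+Y)\,dy=\int_{y_0}^{y_1}G(y)\,dy+\int_0^Y\big(G(y_1+t)-G(y_0+t)\big)\,dt .$$

The first term on the right is deterministic. In the second, replacing $G(y_j+t)$ by $\gamma_j$ gives the covariance $s^2(\gamma_1-\gamma_0)$. The density of $Y$ is at most $2e^t$ on $t\le0$, so the error from each replacement is at most

$$\int_{-\infty}^0|G(y_j+t)-\gamma_j|\;\mathbb E\big[|Y-\mathbb EY|\mathbf 1_{Y\le t}\big]dt\le C\int_{-\infty}^0|G(y_j+t)-\gamma_j|(1+|t|)e^t\,dt .$$

By (7) and Cauchy–Schwarz, this is at most $C\sqrt\delta$. Since $v$ is arbitrary,

$$\|\Delta(p,u,A)-\Delta(p,u,a)\|\le\frac{\sqrt{2\delta}}s\ln\frac Aa+C\sqrt\delta.\tag{8}$$

To pass to angles, cut $[y_0,y_1]$ into at most $1+\delta^{1/4}\ln(A/a)$ pieces of length at most $\delta^{-1/4}$. On each piece, the two end chords have norm $1+O(\delta)$, and by (8) they are at distance $O(\delta^{1/4})$. Their angle is therefore at most $1+C\sqrt\delta$ times their distance. Summing (8) over the pieces proves the lemma. □

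## B Proof of Theorem 7

Throughout this appendix, $n$ is large in terms of the fixed parameters.

### B.1 Upper bound

Fix $0<\beta\le\frac12$ with $\lambda\beta<\frac12$, and set

$$\kappa=\tfrac12\cos(\pi\lambda\beta),\qquad t_0=n^{-\beta},\qquad\tau=8t_0/\kappa^2 .$$

Let $x\ne x^\star$ be the current point. Put $r=\|\mathbf T(x)\|$, $\rho=\|x^\star-x\|$ and $u=(x^\star-x)/\rho$, so that $r/\rho=1+o(1)$. The function

$$f(\xi)=-\langle\mathbf T(x+r\xi),\mathbf T(x)\rangle/r^2$$

is $2$-Lipschitz, and each of its values costs one evaluation.

**Monotonicity.** We claim that for $p\perp u$ with $\|p\|\le2$,

$$\frac{f(p+tu)-f(p)}t\ge\kappa\qquad(t_0\le|t|\le1).\tag{9}$$

The quotient is the inner product of $-\mathbf T(x)/r$ with a chord of direction $u$ that is comparable to $\Delta(x+rp,u,r|t|)$. Also, $-\mathbf T(x)/\rho$ is a chord of direction $u$ that is comparable to $\Delta(x+rp,u,r)$. Since $\sqrt{2\delta}/s=\lambda\pi/\ln n$, Lemmas 8 and 16 bound the angle in this inner product by $\pi\lambda\beta+o(1)$. This proves (9).

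**A tilted Gaussian.** Let $\xi=p+tu\sim\mathcal N(0,\mathbf I/n)$, with $p\perp u$. Let $\nu$ have density $W=e^{n\tau f}/\mathbb Ee^{n\tau f}$ with respect to the law of $\xi$. Gaussian concentration gives $\mathbb EW^j\le e^{2j^2n\tau^2}$ for $j\ge1$. Integration by parts gives $\mathbb E_\nu\xi=\tau\mathbb E_\nu\nabla f$, and the same identity holds in $t$ for fixed $p$. Hence

$$\|\mathbb E_\nu\xi\|\le2\tau,\qquad|\mathbb E_\nu[t\mid p]|\le2\tau.\tag{10}$$

Fix $\|p\|\le2$ and put $\phi(t)=f(p+tu)-f(p)$. Using (9) on $[\kappa\tau,1]$ and completing the square,

$$\mathbb E_t\,e^{n\tau\phi}\ge\tfrac13e^{n\kappa^2\tau^2/2}.$$

On $[-1,t_0]$ we have $\phi\le2t_0=\kappa^2\tau/4$, by (9) and the Lipschitz bound. Also $\mathbb E(t_0-t)_+\le2t_0$. Since $\phi\le2|t|$ and $\tau\to0$, the range $t<-1$ contributes at most $e^{-n/4}\le t_0$ to $\mathbb E_t[(t_0-t)_+e^{n\tau\phi}]$. Thus

$$\mathbb E_\nu[(t_0-t)_+\mid p]\le9t_0e^{-n\kappa^2\tau^2/4}\le t_0/4,$$

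because $n\kappa^2\tau^2/4\ge16$. It follows that $\mathbb E_\nu[t\mid p]\ge3t_0/4$.

By Cauchy–Schwarz, $\nu(\|p\|>2)\le e^{4n\tau^2-n/4}=o(1)$. With (10), we obtain $\langle\mathbb E_\nu\xi,u\rangle\ge t_0/2$.

**The iteration.** Draw $\lceil C\eta^{-1}ne^{16n\tau^2}\rceil$ independent copies $\xi_j$ of $\xi$, and set

$$v=\frac{\sum_j\xi_je^{n\tau f(\xi_j)}}{\sum_je^{n\tau f(\xi_j)}} .$$

Both $\mathbb EW^2$ and $\mathbb E[W^2\|\xi\|^2]$ are at most $2e^{16n\tau^2}$, and $t_0^{-2}\le n$. Chebyshev's inequality, applied to the sample means of $W\xi$ and $W$, gives $\|v-\mathbb E_\nu\xi\|\le t_0/4$ with probability at least $1-\eta$.

On that event, $\langle v,u\rangle\ge t_0/4$ and $\|v\|\le3\tau$. So the cosine between $v$ and $u$ is at least $\kappa'=\kappa^2/96$. The point $x'=x+\kappa'rv/\|v\|$ then satisfies

$$\|x'-x^\star\|^2\le\rho^2-2\kappa'^2r\rho+\kappa'^2r^2\le(1-\kappa'^2/2)\rho^2 .$$

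Starting from $0$, a bounded number of such steps achieves (2), with $\eta$ a small constant. The number of evaluations is $n\exp(O_{\lambda,\beta}(n^{1-2\beta}))$. For $\lambda<1$, take $\beta=\frac12$. For $\lambda>1$, let $\beta$ increase to $1/(2\lambda)$. □

### B.2 Lower bound

Fix $1<\lambda'<\lambda$, and take the spiral of Lemma 14 with $\omega=\lambda'\pi/\ln n$. Then $B^2=e^4n^{1/\lambda'}$. Draw $u$ uniformly on the unit sphere. With the notation of Section 6, define

$$\mathbf T_u(x)=x_\perp+\ell(x)\,\Gamma\Big(\frac{t(x)}{\ell(x)}\Big)-\Gamma(t_\star),\qquad\ell(x)=\max\Big(1,\frac{\omega^2\|x_\perp\|}B\Big).$$

This operator vanishes at $x^\star=t_\star u$.

By Lemma 14, the derivative of $\ell\,\Gamma(t/\ell)$ in $\ell$ has modulus at most $\omega B$. The function $\ell$ is $(\omega^2/B)$-Lipschitz. So $\mathbf T_u$ multiplies distances by a factor in

$$\big[\sqrt{1-\omega^2s^2}-\omega^3,\;1+\omega^3\big].$$

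After multiplication by a constant independent of $u$, it has the RIP with constant $\omega^2s^2/2+O(\omega^3)\le\lambda^2\delta_n$.

Call $x\ne0$ revealing if $|\langle x,u\rangle|\ge\omega^2\|x\|/(2B)$. At any other point, $|t(x)|<\ell(x)$. The germ of $\mathbf T_u$ there is that of $x\mapsto x-\Gamma(t_\star)$, which does not depend on $u$. Every output that satisfies (2) is revealing. By concentration on the sphere, a fixed point is revealing with probability at most

$$2\exp\Big(-\frac{n\omega^4}{8B^2}\Big)=\exp\big(-n^{1-1/\lambda'-o(1)}\big).$$

The argument of Section 6.1 gives $Q_{\rm RIP}\ge\exp(n^{1-1/\lambda'-o(1)})$, even with a local oracle. Let $\lambda'$ increase to $\lambda$. □
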